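\documentclass[final,leqno]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Wt}{\widetilde{\mathbf{W}}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\Bt}{\widetilde{B}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A short proof of the Tu--Li condition number bound for FETI-DP
applied to three-dimensional Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tu and Li bounded the nonzero eigenvalues of a FETI-DP operator for the
three-dimensional Stokes equations, with either a lumped or a Dirichlet
preconditioner. Their setting is an inf-sup stable element with continuous
pressure, on quasi-uniform meshes and shape-regular subdomains, with vertex
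values and edge averages of the velocity as coarse variables. This note gives
a shorter proof of their theorem, with the same dependence on all parameters.
Each nonzero eigenvalue is a Rayleigh quotient that measures the divergence
and the jump of one velocity field, and the lower bound follows by testing the
equation of that field with its own continuous average. The null space and
range of the reduced operator are never computed, and no auxiliary Stokes
problem is solved. As in the original proof, the upper bound quotes the
classical jump estimates for the scalar Laplacian. The lower bound is proved
directly from the hypotheses.
\end{abstract}

{\bf Keywords} domain decomposition, incompressible Stokes, FETI-DP,
continuous pressure, condition number

{\bf AMS} 65F10, 65N30, 65N55

\section{Introduction}

Taylor--Hood elements, like many other discretizations of incompressible flow,
have pressure unknowns on the interface between subdomains. The first
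dual-primal methods for the Stokes equations were designed for elements
without such unknowns; see Li~\cite{Li05}, Li and Widlund~\cite{LWstokes},
and Kim, Lee, and Park~\cite{KLP}. Li and Tu~\cite{LT13,TL13} removed this
restriction in two dimensions. Their FETI-DP (dual-primal finite element
tearing and interconnecting) method iterates on the interface pressures
together with the Lagrange multipliers, and its reduced matrix $G$ is positive
semi-definite.

In~\cite{TL}, Tu and Li treated three dimensions. They proved that the coarse
space of the scalar Laplacian, taken for each velocity component, gives a
scalable method with both the lumped and the Dirichlet preconditioner. In
particular, no constraints on the flux through subdomain boundaries are
required. The method has since been adapted to almost incompressible
elasticity~\cite{WZSP} and to Biot's model~\cite{CPZ}.

Most of the work in~\cite{TL} goes into the lower eigenvalue bound. A null
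vector of $G$ is found by following face integrals around each subdomain edge,
and this describes the range of $G$ (Lemmas~3 and~4 and Section~4 there).
Every vector in the range is then lifted to a velocity, by means of a global
Stokes problem whose solvability and stability have to be checked (Lemmas~6
and~11). Finally, two maximum characterizations turn the lifting into an
eigenvalue bound (Lemmas~9, 12, and~13 and the proof of Theorem~1).

In this note, \cite[Theorem~1]{TL} is proved without these three steps. An
eigenvector already comes with a velocity $\bu$, namely the one computed when
$G$ is applied to it. So no velocity has to be constructed, and no solvability
condition arises. The equation for $\bu$ is then tested with a continuous
velocity, which sees neither the multipliers nor the constant pressure.

The tools are not new. The formula for the quadratic form of the
preconditioner in \eqref{eq:rayleigh}, and the upper bound drawn from it, are
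those of \cite[Lemma~10]{TL}; both are derived again below. Splitting a
function into its jump and its average, and reading the spectrum from the jump
operator, belong to the positive definite theory of Mandel, Dohrmann, and
Tezaur~\cite{MDT} and Li and Widlund~\cite{LWchol}. The closest model for our
lower bound is the test function argument for that case in Mandel and
Soused\'{\i}k \cite[Lemma~4.1]{MS}. Lemma~\ref{lem:pressure} is the usual
pressure estimate of Brezzi's theory~\cite{Brezzi}. The contribution here is
the observation that, with these tools, \eqref{eq:rayleigh} gives the lower
bound as well.

Sections~\ref{sec:fem}--\ref{sec:reduced} describe the discretization, the
decomposition, and the reduced system. Section~\ref{sec:prelim} contains the
one use of the inf-sup constant, and Section~\ref{sec:jump} defines the
preconditioners. The theorem is proved in Section~\ref{sec:bounds}. The
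algorithm is unchanged, and numerical experiments can be found in
\cite[Section~8]{TL}.

\section{Finite element discretization}
\label{sec:fem}

Let $\Omega\subset\mathbb{R}^3$ be a bounded polyhedral domain. The problem is
\[
-\Delta\bu^*+\nabla p^*=\mathbf{f},\quad \nabla\cdot\bu^*=0
\quad\mbox{in }\Omega,\qquad \bu^*=\mathbf{0}\quad\mbox{on }\partial\Omega,
\]
with the bilinear forms
\[
a(\bu,\bw)=\int_\Omega\nabla\bu:\nabla\bw,\qquad
b(\bw,q)=-\int_\Omega(\nabla\cdot\bw)\,q .
\]
Write $|\bw|=a(\bw,\bw)^{1/2}$ and $\|q\|=\|q\|_{L^2(\Omega)}$. Finite element
functions are identified with their coefficient vectors, and
$\ip{\cdot}{\cdot}$ is the Euclidean inner product.

The velocity space $\W\subset(H_0^1(\Omega))^3$ and the pressure space $Q$
consist of continuous Lagrange elements of fixed degree on a quasi-uniform
mesh of size $h$. The constants belong to $Q$, and $b(\bw,1)=0$ for
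$\bw\in\W$. The pair is assumed to satisfy, for some $\beta>0$,
\begin{equation}\label{eq:infsup}
\sup_{\mathbf{0}\ne\bw\in\W}\frac{b(\bw,q)}{|\bw|}\ge\beta\|q\|
\qquad\mbox{for all }q\in Q\mbox{ with mean zero}.
\end{equation}
By quasi-uniformity, the pressure mass matrix $Z$ satisfies
\begin{equation}\label{eq:mass}
z_0h^3I\le Z\le z_1h^3I,
\end{equation}
with $z_0,z_1>0$ independent of $h$.

\section{The domain decomposition}
\label{sec:dd}

Split $\Omega$ along element boundaries into non-overlapping subdomains
$\Omega_1,\dots,\Omega_N$, $N\ge2$, with interface $\Gamma$. As usual in this
theory \cite[Chapter~4]{TW}, each subdomain is a union of a bounded number of
shape-regular coarse elements with diameter of order $H$. Separating interior
from interface nodes gives $Q=Q_I\oplus Q_\Gamma$.

Let $\Wt\supset\W$ be the space of subdomainwise finite element velocities
that vanish on $\partial\Omega$ and whose \emph{primal} variables agree
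between subdomains. The primal variables are the values at subdomain vertices
and the averages over subdomain edges, for each component. Then
\[
\Wt=\W_I\oplus\W_\Delta\oplus\W_\Pi,
\]
where $\W_I$ holds the interior variables, $\W_\Pi$ the primal ones, and
$\W_\Delta$ the remaining, \emph{dual}, interface variables. A dual variable
has one copy for each subdomain that shares it.

The forms $a$ and $b$ are extended to $\Wt$ by summing over subdomains, and
$|\cdot|$ is a norm there. Indeed, if $|\bw|=0$, then $\bw$ is constant on
each subdomain, and the primal constraints and the boundary condition force
these constants to vanish.

The matrix $B_\Delta$ has one row for each pair of copies of a dual variable,
and that row takes their difference. Set
\[
J\bw=B_\Delta\bw_\Delta,\qquad \Lambda=\mathrm{range}\,J,
\qquad\mbox{so that}\quad\ker J=\W .
\]
For each dual variable with $n$ copies, divide the corresponding columns of
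$B_\Delta$ by $n$. The resulting matrix $B_{\Delta,D}$ also has range
$\Lambda$. On the copies $t_1,\dots,t_n$ of one variable,
$B_{\Delta,D}^TB_\Delta$ acts by
\begin{equation}\label{eq:mean}
t_i\ \longmapsto\ \frac1n\sum_{j=1}^n(t_i-t_j)=t_i-\frac1n\sum_{j=1}^nt_j .
\end{equation}

\section{The reduced system}
\label{sec:reduced}

Let $K$ be the matrix of $a$ on $\Wt$. Define $\Bt$ by
$\ip{\Bt\bw}{q}=b(\bw,q)$, and let $\Bt_I$ and $\Bt_\Gamma$ be its rows for
$Q_I$ and $Q_\Gamma$. The method imposes $J\bu=0$ with a multiplier
$\lambda\in\Lambda$ and eliminates the velocity and the interior pressure.
This leaves a system on $X=Q_\Gamma\oplus\Lambda$ with the symmetric matrix
\[
G=B_C\At^{-1}B_C^T,\qquad
\At=\begin{bmatrix}K&\Bt_I^T\\ \Bt_I&0\end{bmatrix},\qquad
B_C=\begin{bmatrix}\Bt_\Gamma&0\\ J&0\end{bmatrix}.
\]
These are the matrices of~\cite{TL}, with the velocity blocks grouped
together. The inverse exists because $K$ is positive definite and $\Bt_I^T$ is
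injective: if $\Bt_I^Tq_I=0$, then the pressure $(q_I,0)$ is constant by
\eqref{eq:infsup}, and it vanishes on $\Gamma$.

Given $x=(p_\Gamma,\lambda)\in X$, put $(\bu,-p_I)=\At^{-1}B_C^Tx$ and
$p=(p_I,p_\Gamma)\in Q$. We call $\bu$ the \emph{velocity of} $x$. Written
out, the definitions say that
\begin{gather}
a(\bu,\bw)=b(\bw,p)+\ip{\lambda}{J\bw}\qquad\mbox{for all }\bw\in\Wt,
\label{eq:state}\\
\Bt_I\bu=0,\qquad Gx=(\Bt_\Gamma\bu,\ J\bu).\label{eq:Gx}
\end{gather}
The choice $\bw=\bu$ gives
\begin{equation}\label{eq:energy}
\ip{Gx}{x}=|\bu|^2 .
\end{equation}

\section{Preliminary results}
\label{sec:prelim}

The discrete divergence of $\bw\in\Wt$ is measured by the seminorm
\[
d(\bw)=\sup_{0\ne q\in Q}\frac{b(\bw,q)}{\|q\|}
=\ip{Z^{-1}\Bt\bw}{\Bt\bw}^{1/2}.
\]
The pointwise inequality $(\nabla\cdot\bw)^2\le3\,\nabla\bw:\nabla\bw$ and
the bounds \eqref{eq:mass} give, respectively,
\begin{equation}\label{eq:div}
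d(\bw)\le\sqrt3\,|\bw|,\qquad
z_0\,d(\bw)^2\le h^{-3}\ip{\Bt\bw}{\Bt\bw}\le z_1\,d(\bw)^2 .
\end{equation}

\begin{lemma}\label{lem:pressure}
If $\bu$ is the velocity of some $x\in X$, then
\[
a(\bu,\bw)\le\beta^{-1}\,|\bu|\,d(\bw)\qquad\mbox{for all }\bw\in\W .
\]
\end{lemma}

{\it Proof:} Let $p_0$ be $p$ minus its mean. For $\bw\in\W$ we have $J\bw=0$
and $b(\bw,1)=0$, so \eqref{eq:state} reads $a(\bu,\bw)=b(\bw,p_0)$. Hence
$\beta\|p_0\|\le|\bu|$ by \eqref{eq:infsup}, and
$a(\bu,\bw)\le\|p_0\|\,d(\bw)$ by the definition of $d$. \qquad$\Box$

\section{Jump operators and preconditioners}
\label{sec:jump}

Let $E:\W_\Delta\to\Wt$ extend $\bw_\Delta$ with primal part zero. The
interior part is zero in the \emph{lumped} case. In the \emph{Dirichlet} case
it is the discrete harmonic extension $-K_{II}^{-1}K_{I\Delta}\bw_\Delta$.
Thus $E^TKE$ equals $K_{\Delta\Delta}$ or
$K_{\Delta\Delta}-K_{\Delta I}K_{II}^{-1}K_{I\Delta}$, respectively, and the
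two preconditioners of~\cite{TL} are
\[
M^{-1}=\begin{bmatrix}\alpha h^{-3}I&0\\0&M_\lambda^{-1}\end{bmatrix},\qquad
M_\lambda^{-1}=B_{\Delta,D}\,E^TKE\,B_{\Delta,D}^T,
\]
where $\alpha>0$ is a parameter.

The jump operator is $P=EB_{\Delta,D}^TJ$. For every $\bw\in\Wt$,
\begin{equation}\label{eq:P}
\bw-P\bw\in\W,\qquad \ip{M_\lambda^{-1}J\bw}{J\bw}=|P\bw|^2 .
\end{equation}
The first statement holds because, by \eqref{eq:mean}, subtracting $P\bw$
replaces all copies of a dual variable by their mean. The second follows from
the definitions. By the first, $P\bw=\mathbf{0}$ implies $J\bw=0$, so by the
second $M_\lambda^{-1}$ is positive definite on $\Lambda$. Thus
$M^{-1}:X\to X$ is symmetric positive definite, and $M$ denotes its inverse
on $X$.

The size of $P$ is known from the theory of the scalar Laplacian. Put
\[
\Phi(H/h)=\begin{cases}
(H/h)\,(1+\log(H/h))&\mbox{in the lumped case},\\
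(1+\log(H/h))^2&\mbox{in the Dirichlet case}.
\end{cases}
\]
The next lemma is quoted from Li and Widlund \cite[Section~6.1]{LWinexact} in
the lumped case, and from Toselli and Widlund \cite[Lemma~6.36]{TW} in the
Dirichlet case; see also Klawonn, Widlund, and Dryja~\cite{KWD}. These two
results involve no pressure or divergence, and~\cite{TL} quotes them for the
same purpose.

\begin{lemma}[scalar jump estimates]\label{lem:scalar}
Let $v^{(i)}$ be scalar finite element functions on the subdomains $\Omega_i$
that vanish on $\partial\Omega$ and have matching vertex values and edge
averages. Let $y^{(i)}$ be the finite element function on $\Omega_i$ that
vanishes on $\partial\Omega$ and, at each interface node, equals $v^{(i)}$
minus the mean of the $v^{(j)}$ sharing that node. Let $y^{(i)}$ be zero at
the interior nodes in the lumped case, and discrete harmonic in the Dirichlet
case. Then
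\[
\sum_{i=1}^N|y^{(i)}|_{H^1(\Omega_i)}^2\le
C_0\,\Phi(H/h)\sum_{i=1}^N|v^{(i)}|_{H^1(\Omega_i)}^2,
\]
with $C_0$ independent of $h$, $H$, and $N$.
\end{lemma}

The primal part of $\bw\in\Wt$ is continuous across $\Gamma$. So, by
\eqref{eq:mean}, each component of $P\bw$ is the function $y$ formed from that
component of $\bw$. Adding the three components gives
\begin{equation}\label{eq:Pbound}
|P\bw|^2\le C_0\,\Phi(H/h)\,|\bw|^2\qquad\mbox{for all }\bw\in\Wt .
\end{equation}

\section{Condition number bounds}
\label{sec:bounds}

The following is \cite[Theorem~1]{TL}, with explicit constants.

\begin{theorem}\label{thm:main}
Under the assumptions of Sections~\ref{sec:fem} and~\ref{sec:dd}, let $M^{-1}$
be the lumped or the Dirichlet preconditioner, with any $\alpha>0$. Then every
$x$ in the range of $M^{-1}G$ satisfies
\[
c\,\min\{1,\alpha\}\,\frac{\beta^2}{1+\beta^2}\,\ip{Mx}{x}
\ \le\ \ip{Gx}{x}\ \le\ C\bigl(\alpha+\Phi(H/h)\bigr)\ip{Mx}{x},
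\]
where $c=(4+1/z_0)^{-1}$ and $C=\max\{3z_1,C_0\}$.
\end{theorem}

{\it Proof:} The operator $M^{-1}G$ is self-adjoint on $X$ for the inner
product $\ip{M\cdot}{\cdot}$. In that inner product, its range has an
orthonormal basis of eigenvectors with nonzero eigenvalues. It therefore
suffices to bound these eigenvalues.

Let $M^{-1}Gx=\mu x\ne0$, and let $\bu$ be the velocity of $x$. Since
$Gx\ne0$, \eqref{eq:Gx} shows that $\bu\ne\mathbf{0}$. Take the Euclidean
inner product of the eigenvalue equation with $Gx$. By \eqref{eq:energy},
\eqref{eq:Gx}, and \eqref{eq:P},
\begin{equation}\label{eq:rayleigh}
\mu\,|\bu|^2=\ip{M^{-1}Gx}{Gx}
=\alpha h^{-3}\ip{\Bt\bu}{\Bt\bu}+|P\bu|^2 .
\end{equation}

{\it Lower bound:} Apply Lemma~\ref{lem:pressure} to $\bu-P\bu$, which lies in
$\W$ by \eqref{eq:P}. Since $d(\bu-P\bu)\le d(\bu)+\sqrt3\,|P\bu|$ by
\eqref{eq:div},
\[
|\bu|^2=a(\bu,P\bu)+a(\bu,\bu-P\bu)
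\le|\bu|\,|P\bu|+\beta^{-1}|\bu|\bigl(d(\bu)+\sqrt3\,|P\bu|\bigr).
\]
That is, $\beta|\bu|\le(\beta+\sqrt3)\,|P\bu|+d(\bu)$. Put
$\gamma=(\beta+\sqrt3)^2+1/(\alpha z_0)$. The Cauchy--Schwarz inequality,
followed by \eqref{eq:div} and \eqref{eq:rayleigh}, gives
\[
\beta^2|\bu|^2\le\gamma\,\bigl(|P\bu|^2+\alpha z_0\,d(\bu)^2\bigr)
\le\gamma\,\mu\,|\bu|^2 .
\]
Hence $\mu\ge\beta^2/\gamma$. Since $(\beta+\sqrt3)^2\le4(1+\beta^2)$, we have
$\gamma\le(4+1/z_0)(1+\beta^2)/\min\{1,\alpha\}$, and the stated bound
follows.

{\it Upper bound:} Inserting \eqref{eq:div} and \eqref{eq:Pbound} into
\eqref{eq:rayleigh} gives $\mu\le3z_1\alpha+C_0\,\Phi(H/h)$. \qquad$\Box$

\begin{remark}
{\rm For $\alpha=1$, the condition number of $M^{-1}G$ on its range is at most
$(C/c)(1+\beta^{-2})(1+\Phi(H/h))$. If $\beta$ is independent of $h$ and $H/h$
is fixed, this bound does not depend on the number of subdomains.}
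\end{remark}

\begin{remark}
{\rm The bound $\mu\ge\beta^2/\gamma$ does not use Lemma~\ref{lem:scalar}. It
holds for any choice of primal variables that makes $K$ positive definite, and
for any linear choice of the interior part of $E$. The proof also shows why
flux constraints are unnecessary. The test function $\bu-P\bu$ need not be
divergence free, because its divergence is controlled by the two terms on the
right of \eqref{eq:rayleigh}.}
\end{remark}

\end{document}
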